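# Zeroth-Order Sampling at the Entropic Limit: Removing Metastability by Branching Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many evaluations of a potential $V$ are needed to sample from $p\propto e^{-V}$ on $\mathbb R^d$, assuming only $\nabla^2V\preceq LI$ and a finite second moment. We show that the answer is governed by one number $\Phi(V)$, which is computed from the partition function and does not depend on how the modes are arranged. We first prove a sharp inequality stating that a tempered version of $p$ is an $L^2$ envelope for the noised version of $p$ at every noise level. It leads to Branching Diffusion Monte Carlo (BD-MC), a denoising sampler that estimates no scores. BD-MC uses $\tilde O(d^2\,\Phi(V))$ zeroth-order queries, where $\tilde O$ hides logarithms of the dimension, the spatial scale and the accuracy. We then prove a converse for every $V$ with $\Phi(V)<\infty$: sampling the potentials whose partition function is within a factor of four of that of $V$ takes $\Omega(\Phi(V))$ queries, even with derivatives of all orders. Last, we show that mixtures of $J\ge 2$ strongly log-concave components with condition number $\kappa>1$ have query complexity $J\kappa^{d/2}$, up to a factor $\tilde O(d^2)$.

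## 1 Introduction

Local Markov chains sample a multimodal density $p\propto e^{-V}$ slowly, because the time they need to leave a mode is exponential in the height of the surrounding barrier. Denoising diffusions do not have this defect when their scores are given. A sampler, however, has access only to $V$, and computing the scores may be as hard as the original problem.

Huang et al. [2, 3] estimate the scores by inner Langevin loops. He, Rojas and Tao [1] use rejection sampling instead, which gives a zeroth-order method, ZOD-MC. Their experiments show little sensitivity to barriers and to mode separation. Their complexity bound does not explain this observation: it is exponential in the squared distance of the modes from the origin, and it scales as $\varepsilon^{-\Theta(d)}$ in the accuracy.

Later work reduced the dependence on separation to a polynomial of degree $O(d)$ [4, 5], which is necessary in the worst case [5]. Better guarantees are known under further structure. Examples are smoothness along the whole noising process [3, 6], mixtures of translates of one density [7, 8], and low-temperature landscapes in fixed dimension [10, 11].

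Which feature of a general target determines the cost of sampling it, and can a diffusion sampler pay for that feature alone? We answer both questions. Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$, and let $Z_V(\beta)=\int e^{-\beta V}$ be the partition function. For $\nabla^2V\preceq LI$, define

$$
\Phi_\beta(V)=\frac{\int p^\beta}{\int \varphi_{1/L}^\beta}
=\beta^{d/2}\Big(\frac{L}{2\pi}\Big)^{(1-\beta)d/2}\frac{Z_V(\beta)}{Z_V(1)^\beta},
\qquad
\Phi(V)=\sup_{0<\beta\le1}\Phi_\beta(V). \tag{1}
$$

Thus $\log\Phi_\beta$ is $1-\beta$ times the excess Rényi entropy of $p$ over the narrowest admissible Gaussian. Given $L$, it depends only on the volumes of the sublevel sets of $V$. Our contributions are the following.

- **An envelope for the whole diffusion.** The noising semigroup contracts a family of $L^2$ norms whose weights are tempered densities (Theorem 1). The constant is exactly one in every dimension.
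- **A sampler without metastability.** BD-MC uses $\tilde O(d^2\Phi(V))$ values of $V$ (Theorem 2). It is not given $\Phi(V)$, the minimum of $V$, the normalizing constant or a warm start. No mixing assumption is made, even within a mode.
- **A matching lower bound.** Among potentials with essentially the same partition function as $V$, every algorithm needs $\Omega(\Phi(V))$ queries (Theorem 3). The partition function therefore determines the query complexity up to a factor $\tilde O(d^2)$.
- **The complexity of mixtures.** For $J$ unknown strongly log-concave components, the complexity is $J\kappa^{d/2}$ up to the same factor (Corollary 1 and Proposition 4).

| Method | Queries | Assumptions | Oracle complexity |
|---|---|---|---|
| ZOD-MC [1] | $V$ and $\min V$ | quadratic upper bound at minimizers | $\varepsilon^{-O(d)}$, exponential in squared separation |
| Vacher et al. [4] | $V$ | $\nabla^2V\preceq LI$, dissipativity | degree $O(d)$ in $L$, $1/\varepsilon$ and separation |
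| He and Zhang [5] | $V,\nabla V$ | $L$-smooth | $(Lm_2^2/(d\varepsilon))^{\Theta(d)}$ |
| He et al. [6] | $V,\nabla V$ | all noised potentials $L$-smooth | $((Ld+m_2^2)/\varepsilon)^{O(L+1)}$, up to polynomial factors |
| Tempering [8] | $V$ | translates of one strongly log-concave density | polynomial, polylogarithmic in separation |
| **BD-MC** | $V$ | $\nabla^2V\preceq LI$ | $\tilde O(d^2\Phi(V))$, with lower bound $\Omega(\Phi(V))$ |

*Table 1. Guarantees without isoperimetric assumptions. Here $m_2^2$ bounds the second moment.*

## 2 Preliminaries

### 2.1 Targets and Queries

**Assumption 1.** The function $V:\mathbb R^d\to\mathbb R$ is such that $V-\frac L2|x|^2$ is concave, and $Z:=Z_V(1)<\infty$.

**Assumption 2.** The target $p=e^{-V}/Z$ satisfies $\mathbb E_p|x|^2\le m_2^2$.

Assumption 1 is the condition $\nabla^2V\preceq LI$ of [4], stated without differentiability. It holds for every $L$-smooth potential. It is preserved under mixtures, since sums of log-convex functions are log-convex, and under pointwise minima of potentials.

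Algorithms know $d$, $L$ and $m_2$. Our sampler queries only values of $V$. Our lower bounds allow a *local oracle*, which returns the germ of $V$ at the query point, and hence every derivative that exists there.

The letter $C$ denotes universal constants. Rescaling space by $\sqrt L$ leaves $\Phi$ and $Lm_2^2$ unchanged, so **we take $L=1$ wherever $L$ is not displayed**.

### 2.2 Diffusion and Tempering

The noising process is $X_t=X_0+\mathsf B_t$, where $X_0\sim p$ and $\mathsf B$ is an independent Brownian motion. It is the Ornstein–Uhlenbeck process of [1] after a deterministic change of time and scale. We write $P_tf=f*\varphi_t$ and $p_t=P_tp$.

Define $U$ by $p=(2\pi)^{-d/2}e^{-U}$, so that $U-V$ is constant. The *tempered envelope* at noise level $t$ is

$$
q_t(x)=\big(2\pi(1+t)\big)^{-d/2}\exp\Big(-\frac{U(x)}{1+t}\Big). \tag{2}
$$

Then $q_0=p$ and $\int q_t=\Phi_{1/(1+t)}(V)$. Unlike $p_t$, the function $q_t$ can be evaluated with one query, up to a constant factor that depends on $Z$.

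**Lemma 1.** Under Assumption 1, $U\ge0$ and $|\nabla U|^2\le 2U$ almost everywhere. Moreover, for $0\le s\le t$,

$$
P_{t-s}(1/q_t)\le\Big(\frac{1+t}{1+s}\Big)^d\frac1{q_s}. \tag{3}
$$

All proofs are in Appendix C.

## 3 Branching Diffusion Monte Carlo Sampling

Section 3.1 presents the envelope inequality and the algorithm. Section 3.2 establishes convergence, Section 3.3 bounds the number of queries, and Section 3.4 gives the matching lower bound.

### 3.1 The Tempered Envelope and BD-MC

***The envelope inequality.*** Rejection sampling needs a pointwise envelope. A branching process needs one only in mean square, and $q_t$ provides it.

**Theorem 1.** Let Assumption 1 hold, let $0\le s\le t$, and put $\theta=\sqrt{(1+s)/(1+t)}$. Every integrable $f\ge0$ with $\int f^2/q_s<\infty$ satisfies

$$
\int\frac{(P_{t-s}f)^2}{q_t}\le\Big(\int f\Big)^{2(1-\theta)}\Big(\int\frac{f^2}{q_s}\Big)^{\theta}. \tag{4}
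$$

In particular,

$$
\int\frac{(P_tf)^2}{q_t}\le\int\frac{f^2}{p},
\qquad
\int\frac{p_t^2}{q_t}\le1,
\qquad
\Phi_\beta(V)\ge1\quad(0<\beta\le1). \tag{5}
$$

For $p=\varphi_1$ we have $p_t=q_t$, so the inequality is sharp. When $\Phi_\beta$ is finite, (5) gives $1+\chi^2\big(p_t\,\big\|\,p^\beta/\!\int p^\beta\big)\le\Phi_\beta(V)$ for $\beta=1/(1+t)$.

***Parameters.*** For an accuracy $\varepsilon\in(0,1/2]$, set

$$
\eta=\frac\varepsilon5,\qquad R=\frac{m_2}{\sqrt\eta},\qquad t_k=\Big(1+\frac1d\Big)^k-1,\qquad \gamma_k=\sqrt d+\sqrt{2\log(2k^2/\eta)} .
$$

Let $K$ be the least $k\ge1$ with $t_k\ge R^2\gamma_k^2$, and put $\delta_k=t_k-t_{k-1}$. Let $B_0$ be the centered ball of radius $R$, and for $k\geq1$ let $B_k$ be the centered ball of radius $R+\gamma_k\sqrt{t_k}$. Set $r=\lceil8\log(2/\eta)\rceil$ and $n=C_0K$, where $C_0$ is the universal constant of Proposition 1.

Given a guess $\lambda$ for $1/Z$, the computable envelope is

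$$
h_k(x)=\big(2\pi(1+t_k)\big)^{-d/2}\big((2\pi)^{d/2}\lambda e^{-V(x)}\big)^{1/(1+t_k)}=(\lambda Z)^{1/(1+t_k)}\,q_{t_k}(x). \tag{6}
$$

***Branching denoising.*** Particles take Gaussian steps with no drift. They multiply where the envelope rises and die where it falls.

> **Algorithm 1: Branching denoising with parameter $\lambda$**
>
> 1. Create a Poisson$(n)$ number of *roots*. These are particles of level $K$, at independent positions drawn from $\varphi_{t_K}$.
> 2. Give a particle of level $k$ at $x_k$ the weight $w=\mathbf 1_{B_k}(x_k)h_k(x_k)/D$. For a root, $D=\varphi_{t_K}(x_K)$. Otherwise $D=h_{k+1}(x_{k+1})$, where $x_{k+1}$ is the position of its parent.
> 3. Give that particle a Poisson$(w)$ number of children. If $k\ge1$, they are particles of level $k-1$ at independent $\mathcal N(x_k,\delta_kI)$ positions. If $k=0$, they are *leaves* located at $x_0$.
> 4. Return the resulting forest $\mathcal F$.

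Each particle costs one query, and leaves cost none. To reach high accuracy, we repeatedly noise the current sample and denoise it again.

> **Algorithm 2: Refreshing a point $x\in B_0$**
>
> 1. Draw a noising path $x_k=x+\mathsf B_{t_k}$, $0\le k\le K$. Redraw it until $x_k\in B_k$ for all $k$.
> 2. Treat $x_K,\dots,x_0$ as a line of particles, called the *spine*, which ends in one leaf at $x$.
> 3. Add Poisson$(n)$ further roots. Give each spine particle of weight $w$ Poisson$(w)$ further children. Place and grow all new particles as in Algorithm 1.
> 4. Return the position of a uniformly chosen leaf of the whole forest $\mathcal F^*$.

> **Algorithm 3: BD-MC**
>
> 1. Compute $\lambda$ by the calibration procedure of Appendix B.
> 2. Run Algorithm 1 with fresh randomness, at most $r$ times, until a forest has at least $n/10$ leaves. Let $x$ be the position of a uniformly chosen leaf. If all attempts fail, return $0$.
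> 3. Update $x$ by Algorithm 2, $r$ times, and return it.

**Remark 1 (Parallelization).** All particles of one level can be processed together. After calibration, each forest needs $K+1$ rounds of queries.

### 3.2 Convergence of BD-MC

Let $G$ be the event that $X_{t_k}\in B_k$ for all $0\le k\le K$. Let $p_*$ be the density of $X_0$ given $G$. For a function $f$, let $S_f$ be the sum of $f$ over the leaves of $\mathcal F$, so that $S_1$ is the number of leaves.

**Proposition 1.** Under Assumptions 1 and 2, $\mathbb P(G)\ge1-2\eta$. For every $\lambda>0$ and every bounded $f$,

$$
\mathbb ES_f=M\int f\,p_*,\qquad M:=n\lambda Z\,\mathbb P(G).
$$

If $\frac14\le\lambda Z\le4$ and $C_0$ is a sufficiently large universal constant, then

$$
\operatorname{Var}S_f\le\frac{M^2}{100}\int f^2p_*. \tag{7}
$$

The formula for the mean is exact, so there is no discretization error. The variance bound uses only the $L^2$ norm of $f$. It therefore controls modes of arbitrarily small mass, and this yields a spectral gap.

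**Proposition 2.** Under the conditions of (7), the Markov kernel $\mathcal K$ of Algorithm 2 is reversible with respect to $p_*$. Its operator norm on mean-zero functions in $L^2(p_*)$ is at most $1/2$.

### 3.3 Complexity of BD-MC

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1/2]$. BD-MC terminates almost surely, and its output is within total variation distance $\varepsilon$ of $p$. There is an event $\mathcal E$ of probability at least $1-\varepsilon$ such that the number $Q$ of zeroth-order queries satisfies

$$
\mathbb E[Q\mathbf 1_{\mathcal E}]\le C\,d^2\log^2\!\Big(\frac{d(2+Lm_2^2)}{\varepsilon}\Big)\log\Big(\frac1\varepsilon\Big)\,
\min\Big\{\Phi(V),\ \Big(\frac{C(1+Lm_2^2/d)}{\varepsilon}\Big)^{d/2}\Big\}. \tag{8}
$$

The event $\mathcal E$ is that the calibration succeeds. The second entry of the minimum covers targets with $\Phi(V)=\infty$ and is consistent with the worst-case rate of [5].

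**Remark 2 (Discontinuous potentials).** Suppose that the target potential $\tilde V$ is only measurable and that $|\tilde V-V|\le b$, where $b$ is known and $V$ satisfies Assumption 1. The envelopes of $\tilde V$ and $V$ differ by a factor of at most $e^{2b}$. Hence (3) and (4) hold for $\tilde V$ up to factors $e^{Cb}$. Multiply $n$ by $e^{Cb}$, and multiply the cutoff in Appendix B by $e^{2b}$. The same proof then gives Theorem 2 for $\tilde V$, with an additional factor $e^{Cb}$.

**Comparison to ZOD-MC.** Assumption 1 is stronger than the growth condition of [1], which is imposed only at the minimizers. Some strengthening is necessary for logarithmic dependence on separation. Under that growth condition alone, a well of fixed width can be cut at any distant point without changing the potential elsewhere. In return, (8) is polylogarithmic in accuracy and spatial scale whenever $\Phi(V)$ is bounded, and it needs no optimization oracle.

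### 3.4 Optimality of BD-MC

Fix $V$ satisfying Assumptions 1 and 2 with $\Phi(V)<\infty$. Choose $\beta_*\in(0,1]$ with $\Phi_{\beta_*}(V)\ge\Phi(V)/2$. For a sufficiently large universal constant $C_1$, put

$$
m_*^2=m_2^2+\frac{C_1\,d\,\Phi(V)^{2/d}}{L\beta_*}.
$$

Let $\mathcal C(V)$ be the class of potentials $V'$ that satisfy Assumption 1 with the same $L$, have second moment at most $m_*^2$, and obey

$$
Z_V(\beta)\le Z_{V'}(\beta)\le4Z_V(\beta)\qquad\text{for all }0<\beta\le1 .
$$

**Theorem 3.** Let $Q^*$ be the least number of queries with which a randomized algorithm can sample every target in $\mathcal C(V)$ to total variation error $1/6$. The algorithm may depend on $V$. Then

$$
\frac{\Phi(V)}{48}-1\ \le\ Q^*\ \le\ C\,d^2\log^2\!\big(d(2+Lm_*^2)\big)\,\Phi(V).
$$

The lower bound holds for a local oracle, and the upper bound uses only values.

The lower bound rests on an extremal property of the flat-bottomed wells

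$$
W(x)=e_0+\tfrac12(|x|-\rho)_+^2. \tag{9}
$$

For a function $F$, and for $\beta>0$ and $s\ge0$, write

$$
N_\beta(F)=\Big(\frac\beta{2\pi}\Big)^{d/2}\int e^{-\beta F},
\qquad
\xi(s)=\inf_{0<m<1}\Big\{-\frac d2\log m+\frac{ms}{2(1-m)}\Big\}.
$$

Note that $N_\beta(U)=\Phi_\beta(V)$.

**Proposition 3.** Let $F=\frac12|x|^2-\psi$, where $\psi$ is smooth, convex and Lipschitz, and let $\beta_*>0$. There are $e_0\in\mathbb R$ and $\rho\ge0$ such that the well (9) satisfies

$$
\log N_\beta(W)\le\xi(\beta\rho^2)-\beta e_0\le\log N_\beta(F)\qquad\text{for all }\beta>0, \tag{10}
$$

with equality in the second inequality at $\beta=\beta_*$.

Such a well can be laid over any potential at the price of a constant factor in the partition function, at all temperatures at once. We show that it offers about $\Phi(V)$ hiding places for a heavy mode.

**Remark 3 (Scope).** Theorem 3 says that no guarantee based on the partition function, the curvature bound and the spatial scale can improve on $\Phi$. It does not say that every individual target is hard. An algorithm that is promised log-concavity, for instance, can do much better. The hard instances satisfy the one-sided Assumption 1 and need not be $L$-smooth. We leave open the optimal polynomial factor between the two bounds.

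## 4 Examples

We evaluate the bounds on two families of the kind tested numerically in [1].

### 4.1 Results for Mixtures

Let $\mathcal M(J,\kappa)$ consist of the mixtures $p=\sum_{i=1}^Jw_ip_i$ with $(L/\kappa)I\preceq-\nabla^2\log p_i\preceq LI$. The weights and components are unknown.

**Corollary 1.** Every target in $\mathcal M(J,\kappa)$ has $\Phi(V)\le J\kappa^{d/2}$. BD-MC therefore samples it with $\tilde O(d^2J\kappa^{d/2})$ queries, in the sense of Theorem 2.

This covers Gaussian mixtures with unequal covariances. The bound does not involve the smallest weight, and the separation enters through a squared logarithm. The main factor is optimal.

**Proposition 4.** Let $J\ge2$ and $\kappa>1$. Sampling $\mathcal M(J,\kappa)$ to total variation error $1/6$ takes at least $(J-1)\kappa^{d/2}/24-1$ queries to a local oracle. This holds already with $Lm_2^2$ bounded by a fixed polynomial in $d$, $J$, $\kappa$ and $1/(\kappa-1)$.

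For polynomially many components at polynomial scale, polynomial query complexity is thus possible exactly when $\kappa=1+O(\log d/d)$. Ge, Lee and Risteski [7] showed that a constant ratio of variances can force an exponential cost. Corollary 1 and Proposition 4 identify the exponent.

### 4.2 Results for Multi-Well Potentials

**Corollary 2.** Suppose that $V$ satisfies Assumption 1 and that, for some unknown points $z_1,\dots,z_J$,

$$
V(x)\ge\min V+\frac L{2\kappa}\min_i|x-z_i|^2 .
$$

Then for every temperature $T\in(0,1]$, the potential $V/T$, with curvature bound $L/T$, has $\Phi(V/T)\le J\kappa^{d/2}$. Its second moment is bounded uniformly in $T$.

At fixed accuracy, the bound (8) therefore grows as $\log^2(1/T)$ when $T\to0$. No condition on the saddle points or on the number of local minima is needed.

## A Related Works on Particle Methods and Tempering

The components of BD-MC come from the particle literature. Splitting and killing are classical [18], and sequential Monte Carlo along a denoising diffusion appears in [15]. Algorithm 2 is a particle Gibbs step [16] with Poisson offspring, as in [17].

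Golowich et al. [14] bound the error of sequential Monte Carlo by the $\chi^2$ divergences between the true and approximate intermediate laws. They obtain logarithmic dependence on accuracy under pointwise bounds. In their work these bounds are hypotheses. Theorem 1 proves an estimate of the $\chi^2$ type for every target satisfying Assumption 1, and its operator form is what gives geometric convergence.

Analyses of tempering commonly combine mixing within modes with control of the mode weights across temperatures [7, 8, 13]. Woodard, Schmidler and Huber [9] identified the loss of a mode's weight at high temperature as an obstruction. Rudzis [12] derives spectral gap bounds for parallel tempering from the partition function, with applications to two-component Gaussian mixtures and the mean-field Potts model. Theorem 3 concerns all query algorithms and the partition function of an arbitrary target.

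The gradient bound in Lemma 1 has the form of Hamilton's estimate [26]. The proof of Theorem 1 adapts the weighted energy method for heat kernels [19, 20]. Hiding a mode is the standard route to sampling lower bounds [5, 7, 27]. Proposition 3 is the new step that lets this construction match any given partition function.

## B More Details on BD-MC

***Coupling all values of $\lambda$.*** By (6), the weight of a particle at a fixed position, with a fixed parent, is a constant times a positive power of $\lambda$. Attach a unit-rate Poisson process to each particle, and an independent Gaussian increment to each potential child. Include the $i$-th child once its parent is present and the parent's weight has reached the $i$-th arrival time.

This defines finite forests $\mathcal F_\lambda$ that increase with $\lambda$, and each has the law of Algorithm 1. They can be generated in increasing order of $\lambda$ with a priority queue. The potential is queried only when a particle is included.

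***Calibration.*** Grow $r$ independent copies together. Stop at the first $\lambda$ for which at least half of them have $n$ or more leaves, or at the cutoff $4(2\pi)^{-d/2}e^{V(0)}$ if that comes first. Return this $\lambda$. Since $U(0)\ge0$, the cutoff is at least $4/Z$.

## C Proofs

### C.1 Standard Tools

**Euclidean log-Sobolev inequality** [21, Theorem 8.14]. If $g\in H^1(\mathbb R^d)$, $A=\int g^2>0$ and $\tau>0$, then

$$
2\tau\int|\nabla g|^2\ge\int g^2\log\frac{g^2}{A}+A\Big(d+\frac d2\log(2\pi\tau)\Big). \tag{11}
$$

**Mecke's formula** [24, Theorem 4.1]. For a Poisson process $\Pi$ with finite intensity $\nu$ and a measurable $F\ge0$,

$$
\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi+\delta_z)\,\nu(dz).
$$

**Caffarelli's contraction theorem** [22], in the form given in [23]. If $\pi\propto e^{-F}$ is smooth, has finite second moment and satisfies $\nabla^2F\preceq I$, then the Brenier map $T$ from $\pi$ to $\varphi_1$ is 1-Lipschitz. This map is the gradient of a convex function, and $\pi=(\varphi_1\circ T)\det\nabla T$ almost everywhere [25].

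### C.2 Proofs of Sections 2.2 and 3.1

**Proof of Lemma 1.** By concavity, for each $x$ there is a vector $v$ such that

$$
U(x+z)\le U(x)+v\cdot z+\tfrac12|z|^2\qquad\text{for all }z. \tag{12}
$$

The function $U$ is locally Lipschitz, and $v=\nabla U(x)$ at each point of differentiability. Integrating (12) gives $1=\int p\ge\exp(-U(x)+|v|^2/2)$. Hence $|v|^2\le2U(x)$, which proves the first two claims.

Put $\sigma=1+s$ and $\tau=1+t$, and let $z\sim\mathcal N(0,(\tau-\sigma)I)$. By (12) and a Gaussian integral,

$$
\mathbb E\,e^{U(x+z)/\tau}\le\Big(\frac\tau\sigma\Big)^{d/2}\exp\Big(\frac{U(x)}\tau+\frac{|v|^2(\tau-\sigma)}{2\sigma\tau}\Big)\le\Big(\frac\tau\sigma\Big)^{d/2}e^{U(x)/\sigma}.
$$

Multiplying by $(2\pi\tau)^{d/2}$ gives (3). ∎

**Proof of Theorem 1.** By monotone convergence and homogeneity, we may assume that $f$ is supported in a centered ball of radius $R_0$ and that $\int f=1$. For $t>s$, put

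$$
\tau=1+t,\qquad u=P_{t-s}f,\qquad g=u/\sqrt{q_t},\qquad A(t)=\int g^2 .
$$

*Regularity.* By (12) at the origin, $U(x)\le|x|^2/2+O(1+|x|)$. For $|x|>R_0$, the function $u$ and its derivatives are bounded by a polynomial times $\exp(-(|x|-R_0)^2/(2(t-s)))$, locally uniformly in $t>s$. Since $t-s<\tau$, all integrands below have Gaussian decay. This justifies differentiating under the integral and integrating by parts.

As $t\downarrow s$, we have $u\to f$ in $L^2$, and the contribution of $\{|x|>2R_0+1\}$ to $A(t)$ tends to zero. Thus $A(t)\to\int f^2/q_s$.

*The differential inequality.* We have $\partial_tu=\frac12\Delta u$ and $\nabla g=q_t^{-1/2}\big(\nabla u+u\nabla U/(2\tau)\big)$. Therefore

$$
\begin{aligned}
A'&=\int\frac{u\Delta u}{q_t}+\int g^2\Big(\frac d{2\tau}-\frac U{\tau^2}\Big)\\
&=-\int|\nabla g|^2+\int g^2\Big(\frac{|\nabla U|^2}{4\tau^2}+\frac d{2\tau}-\frac U{\tau^2}\Big).
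\end{aligned}
$$

Use $|\nabla U|^2\le2U$, and then (11):

$$
2\tau A'\le-2\tau\int|\nabla g|^2+dA-\int g^2\frac U\tau
\le-\int g^2\log\frac{g^2}{A\,q_t}
=A\log A+2\int g^2\log\frac{q_t}u .
$$

Jensen's inequality for the probability density $g^2/A$ gives

$$
\frac1A\int g^2\log\frac{q_t}u\le\log\Big(\frac1A\int u\Big)=-\log A .
$$

Hence $2\tau A'\le-A\log A$. This says that $\sqrt\tau\log A$ is nonincreasing, which is (4).

*Consequences.* Take $s=0$ and use $(\int f)^2\le\int f^2/p$ to obtain the first inequality of (5). The second is the case $f=p$. The third follows from $1=(\int p_t)^2\le\int(p_t^2/q_t)\int q_t$. ∎

### C.3 Proofs of Section 3.2

We use two pointwise estimates. If $\frac14\le\lambda Z\le4$, then (6), (3) and $(1+1/d)^d\le e$ give

$$
h_k\le4q_{t_k},\qquad P_{\delta_{k+1}}(1/h_{k+1})\le4e/q_{t_k}. \tag{13}
$$

For $x\in B_K$ and $y\in B_0$, the choice of $K$ gives

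$$
\frac{\varphi_{t_K}(x-y)}{\varphi_{t_K}(x)}\le\exp\frac{R(R+\gamma_K\sqrt{t_K})}{t_K}\le e^2. \tag{14}
$$

**Proof of Proposition 1.**

*Truncation.* Gaussian concentration gives $\mathbb P(|\mathsf B_{t_k}|>\gamma_k\sqrt{t_k})\le\eta/(2k^2)$. Thus $\mathbb P(G\mid X_0=x)\ge1-\eta$ for every $x\in B_0$. Markov's inequality gives $p(B_0)\ge1-\eta$. Consequently

$$
\mathbb P(G)\ge1-2\eta\ge\tfrac45,\qquad \mathrm{TV}(p_*,p)\le2\eta,\qquad p\mathbf 1_{B_0}\le2p_*. \tag{15}
$$

*Mean.* The *line* of a particle consists of its position and the positions of its ancestors. The weights telescope along a line. By downward induction on $k<K$, the lines of the particles of level $k$ have mean density

$$
n\,h_{k+1}(x_{k+1})\prod_{j=k+1}^K\mathbf 1_{B_j}(x_j)\,\varphi_{\delta_j}(x_j-x_{j-1}). \tag{16}
$$

Since $h_0=\lambda Zp$, the lines of the leaves have mean density

$$
n\lambda Z\;p(x_0)\mathbf 1_{B_0}(x_0)\prod_{j=1}^K\mathbf 1_{B_j}(x_j)\,\varphi_{\delta_j}(x_j-x_{j-1}). \tag{17}
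$$

This is $M$ times the density of the noising path given $G$, which proves the formula for the mean.

*Variance.* Let $Y_v$ be the sum of $f$ over the leaves below a particle $v$, and let $m_v$ be its conditional mean given the line of $v$. For a leaf $\ell$, put $Y_\ell=f(x_\ell)$. Given its line, $Y_v$ is compound Poisson, so

$$
\mathbb E[Y_v^2\mid\text{line}]=m_v^2+\mathbb E\Big[\sum_{c\text{ child of }v}Y_c^2\ \Big|\ \text{line}\Big].
$$

Likewise $\operatorname{Var}S_f=\mathbb E\sum_{\text{roots }v}Y_v^2$. Iterating gives

$$
\operatorname{Var}S_f=\mathbb ES_{f^2}+\sum_{k=0}^K\mathbb E\sum_{v\text{ of level }k}m_v^2. \tag{18}
$$

Applying the argument first to $|f|$, with the bounds below, shows that all these moments are finite.

Put $\bar f=|f|\,p\,\mathbf 1_{B_0}$. Telescoping the weights below a particle $v$ of level $k$ gives

$$
|m_v|\le4\,\mathbf 1_{B_k}(x_k)\,P_{t_k}\bar f(x_k)/D .
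$$

For $k<K$, drop the indicators in (16) and integrate out $x_K,\dots,x_{k+1}$. By (13), (5) and (15),

$$
\mathbb E\sum_{v\text{ of level }k}m_v^2
\le16n\int(P_{t_k}\bar f)^2\,P_{\delta_{k+1}}(1/h_{k+1})
\le Cn\int\frac{(P_{t_k}\bar f)^2}{q_{t_k}}
\le Cn\int f^2p_* .
$$

For a root, (14) gives $|m_v|\le4e^2\int\bar f$, and Cauchy–Schwarz yields the same bound for level $K$. Thus (18) is at most $CnK\int f^2p_*$. Since $M\ge n/5$ and $n=C_0K$, inequality (7) follows for large $C_0$. ∎

By Chebyshev's inequality, (7) implies

$$
\mathbb P(S_1<M/2)\le1/25. \tag{19}
$$

**Proof of Proposition 2.**

*A spine identity.* Start Algorithm 2 from $x\sim p_*$, and let $\ell^*$ be the leaf of the spine. For every measurable $F\ge0$,

$$
\mathbb E\sum_{\ell\text{ leaf of }\mathcal F}F(\mathcal F,\ell)=M\,\mathbb EF(\mathcal F^*,\ell^*). \tag{20}
$$

To see this, apply Mecke's formula to the roots, marked with their subtrees. Then apply it to the children of the selected root, and continue down to the selected leaf. At each step, the unselected siblings form an independent Poisson family with the original law. The selected line is integrated against (17). This is the construction of $\mathcal F^*$, with total mass $M$.

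*Reversibility.* By (20), for bounded $f$ and $f'$, and with the convention $0/0=0$,

$$
\int f\,(\mathcal Kf')\,p_*=\frac1M\,\mathbb E\frac{S_fS_{f'}}{S_1}.
$$

So $\mathcal K$ is self-adjoint and positive semidefinite on $L^2(p_*)$.

*The gap.* Let $\int fp_*=0$ and $\int f^2p_*=1$. Split according to whether $S_1\ge M/2$, and use $S_f^2\le S_1S_{f^2}$:

$$
\int f\,(\mathcal Kf)\,p_*\le\frac{2\operatorname{Var}S_f}{M^2}+\frac1M\,\mathbb E\big[S_{f^2}\mathbf 1\{S_1<M/2\}\big].
$$

The first term is at most $1/50$. By (20), the second equals

$$
\mathbb E\big[f(x)^2\,\mathbf 1\{\mathcal F^*\text{ has fewer than }M/2\text{ leaves}\}\big].
$$

The added roots of $\mathcal F^*$ generate a copy of $\mathcal F$ that is independent of $x$. By (19), this term is at most $1/25$. The sum is less than $1/2$, and bounded functions are dense in $L^2(p_*)$. ∎

### C.4 Proof of Theorem 2

Put $\Psi=\max\{1,\max_{1\le k\le K}\int_{B_k}q_{t_k}\}$. By (5), $\Psi\le\Phi(V)$.

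**Lemma 2.** Let $\frac14\le\lambda Z\le4$. Algorithm 1 makes at most $CK^2\Psi$ queries in expectation. The same holds for Algorithm 2 started from $p_*$.

*Proof.* There are $n$ roots in expectation. By (16) and (13), the expected number of particles of level $k<K$ is at most $n\int_{B_{k+1}}h_{k+1}\le4n\Psi$. This proves the first claim, and it also accounts for the added roots of Algorithm 2.

The spine costs $K+1$ queries. It remains to count the descendants of its added children. Fix $1\le j\le k\le K$ and put $f_j=\mathbf 1_{B_j}q_{t_j}$. Given the spine, the added children of its level-$k$ particle account for at most

$$
4\,P_{t_k-t_j}f_j(x_k)/D
$$

particles of level $j-1$ in expectation.

The law of the spine is at most twice the law of the noising path restricted to $G$. For $k<K$, average first over $x_{k+1}$ using (13). The expectation of the last display is then at most

$$
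C\int\frac{p_{t_k}\,P_{t_k-t_j}f_j}{q_{t_k}}
\le C\Big(\int\frac{p_{t_k}^2}{q_{t_k}}\Big)^{1/2}\Big(\int\frac{(P_{t_k-t_j}f_j)^2}{q_{t_k}}\Big)^{1/2}\le C\Psi .
$$

The last step is Theorem 1, since $\int f_j=\int f_j^2/q_{t_j}\le\Psi$. For $k=K$, (14) bounds the expectation by $C\int f_j\le C\Psi$. Summing over $j$ and $k$ completes the proof. ∎

*Calibration.* Let $\mathcal E$ be the event that the calibrated $\lambda$ satisfies $\frac14\le\lambda Z\le4$. At $\lambda=1/(4Z)$, Markov's inequality gives $\mathbb P(S_1\ge n)\le1/4$. At $\lambda=4/Z$, we have $M\ge2n$, so (19) gives $\mathbb P(S_1<n)\le1/25$.

The forests increase with $\lambda$, and the cutoff is at least $4/Z$. Hoeffding's inequality therefore gives $\mathbb P(\mathcal E^c)\le2e^{-r/8}\le\eta$.

On $\mathcal E$, every particle queried during calibration belongs to one of the $r$ copies of $\mathcal F_{4/Z}$. The calibration thus contributes at most $CrK^2\Psi$ to $\mathbb E[Q\mathbf 1_{\mathcal E}]$.

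*Warm start.* Condition on a value of $\lambda$ for which $\mathcal E$ holds. Since $M/2\ge n/10$, each attempt in step 2 succeeds with probability at least $24/25$. All attempts fail with probability at most $25^{-r}\le\eta$. Given success, Proposition 1 bounds the density of the selected point by

$$
\frac{M}{(n/10)(24/25)}\,p_*\le42\,p_* .
$$

*Accuracy.* By Proposition 2, the total variation distance to $p_*$ after $r$ refreshes is at most $\sqrt{42}\,2^{-r}\le\eta$. Adding the two failure probabilities and the truncation error in (15) gives total error at most $5\eta=\varepsilon$. All forests are almost surely finite for every $\lambda$, so the algorithm terminates.

*Cost.* The kernel $\mathcal K$ preserves the density bound $42p_*$. By Lemma 2, each refresh costs at most $CK^2\Psi$ in expectation, as does each attempt in step 2. Hence

$$
\mathbb E[Q\mathbf 1_{\mathcal E}]\le CrK^2\Psi .
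$$

Since $t_k\ge2^{k/d}-1$ and $\gamma_k^2\le2d+4\log(2k^2/\eta)$, we have $K\le Cd\log(d(2+m_2^2)/\varepsilon)$. This proves (8) with the factor $\Phi(V)$.

For the other factor, let $R_k$ be the radius of $B_k$ and put $\tau=1+t_k$. Cauchy–Schwarz gives $R_k^2\le\tau(R^2+\gamma_K^2)$. By Hölder's inequality and $\operatorname{vol}B_k\le(2\pi eR_k^2/d)^{d/2}$,

$$
\int_{B_k}q_{t_k}\le\tau^{-d/2}\Big(\frac{\operatorname{vol}B_k}{(2\pi)^{d/2}}\Big)^{1-1/\tau}
\le\max\Big\{1,\Big(\frac{e(R^2+\gamma_K^2)}d\Big)^{d/2}\Big\}.
$$

The bound on $K$ gives $R^2+\gamma_K^2\le C(d+m_2^2)/\varepsilon$, which completes the proof. ∎

### C.5 Proofs of Section 3.4

**Proof of Proposition 3.** For $0<m<1$, Cauchy–Schwarz gives

$$
|x|^2\le\frac{(|x|-\rho)_+^2}m+\frac{\rho^2}{1-m}.
$$

Thus $W\ge e_0+\frac m2|x|^2-\frac{m\rho^2}{2(1-m)}$. Integrating proves the first inequality of (10) for any $e_0$ and $\rho$.

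For the second inequality, replacing $F$ by $\beta_*F(\cdot/\sqrt{\beta_*})$ replaces $N_\beta$ by $N_{\beta\beta_*}$ and preserves the hypotheses. We may therefore assume $\beta_*=1$, and divide $e_0$ and $\rho^2$ by $\beta_*$ afterwards.

*Transport to a Gaussian.* The density $\pi\propto e^{-F}$ has Gaussian tails. Let $X\sim\pi$, and let $T$ be the Brenier map from $\pi$ to $\varphi_1$. By Caffarelli's theorem, the eigenvalues $\mu_1,\dots,\mu_d$ of $\nabla T(X)$ lie in $(0,1]$ almost surely. Define $\mu\in(0,1]$ by

$$
d\log\mu=\mathbb E\sum_i\log\mu_i .
$$

By the change-of-variables formula, this quantity is finite, and $X$ has differential entropy $H(X)=\frac d2\log(2\pi e)-d\log\mu$. Set

$$
e_0=\mathbb EF(X)-\frac{d\mu^2}2,\qquad\rho=\sqrt d\,\Big(\frac1\mu-\mu\Big).
$$

*A trial distribution.* Given $\beta>0$, let $a>-\mu$ be the unique solution of

$$
(1+a\mu)(1+a/\mu)=1/\beta ,
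$$

and put $Y=X+aT(X)$. The map $\mathrm{id}+aT$ is bi-Lipschitz because $a>-1$. Hence

$$
H(Y)=H(X)+\mathbb E\sum_i\log(1+a\mu_i).
$$

Integration by parts gives $\mathbb E[\nabla F(X)\cdot T(X)]=\mathbb E\sum_i\mu_i$. Since $\nabla^2F\preceq I$ and $\mathbb E|T(X)|^2=d$,

$$
\mathbb EF(Y)\le\mathbb EF(X)+a\,\mathbb E\sum_i\mu_i+\frac{da^2}2 .
$$

*Reduction to equal eigenvalues.* The function $\zeta(v)=\log(1+ae^v)-\beta ae^v$ satisfies

$$
\zeta''(v)=ae^v\big[(1+ae^v)^{-2}-\beta\big].
$$

Let $v\le0$, and recall that $\mu+1/\mu\ge2$. If $a\ge0$, then $(1+ae^v)^2\le(1+a)^2\le1/\beta$. If $a<0$, both inequalities are reversed. So $\zeta$ is convex on $(-\infty,0]$ in both cases. Jensen's inequality gives $\mathbb E\sum_i\zeta(\log\mu_i)\ge d\,\zeta(\log\mu)$.

The Gibbs variational principle states that $\log\int e^{-\beta F}\ge H(Y)-\beta\,\mathbb EF(Y)$. Combining these bounds,

$$
\log N_\beta(F)\ge\frac d2\log\frac{\beta(1+a\mu)^2}{\mu^2}+\frac d2-\frac{\beta d}2(a+\mu)^2-\beta e_0. \tag{21}
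$$

At $\beta=1$ we have $a=0$, and (21) is an equality.

*Identification with $\xi$.* Put $m=\mu(\mu+a)/(1+a\mu)\in(0,1]$. The definition of $a$ gives

$$
\frac{\beta(1+a\mu)^2}{\mu^2}=\frac1m,\qquad\beta(a+\mu)^2=m,\qquad\beta\rho^2m=d(1-m)^2 .
$$

The right side of (21) is therefore $-\frac d2\log m+\frac d2(1-m)-\beta e_0$.

If $\mu<1$, then $m<1$. The third identity says that $m$ is the critical point of the convex function defining $\xi(\beta\rho^2)$, and that its value there is $-\frac d2\log m+\frac d2(1-m)$. If $\mu=1$, then $m=1$, $\rho=0$ and $\xi(0)=0$. In both cases the right side of (21) equals $\xi(\beta\rho^2)-\beta e_0$. ∎

**Lemma 3.** Let $y$ be a random index. Suppose that each potential $V_y$ agrees with a fixed function $V_\varnothing$ outside a closed set $A_y$, and that its target gives $A_y$ mass at least $1/3$. Suppose also that $\mathbb P(x\in A_y)\le\delta$ for every $x$. Any algorithm that samples all these targets to error $1/6$ with at most $Q$ local queries has $Q+1\ge1/(6\delta)$.

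*Proof.* Run the algorithm on $V_\varnothing$, stopping it with an arbitrary output if it exceeds $Q$ queries. Its queries and output are independent of $y$. With probability at least $1-(Q+1)\delta$, none of these points lies in $A_y$. On that event, the run on $V_y$ with the same randomness is identical, so its output misses $A_y$. Accuracy requires the output to lie in $A_y$ with probability at least $1/3-1/6$. ∎

**Proof of Theorem 3.** Write $\Phi=\Phi(V)$.

*Upper bound.* By (1), every $V'\in\mathcal C(V)$ has $\Phi(V')\le4\Phi$. Run BD-MC with $\varepsilon=1/24$ and second-moment bound $m_*^2$. Stop it once it exceeds $24$ times the resulting bound (8). By Markov's inequality, the error is at most $3/24<1/6$.

*The well.* The convex function $\psi=\frac12|x|^2-U$ is the supremum of a sequence of affine functions $l_i$. The functions

$$
\psi_j=\frac1j\log\Big(\frac1j\sum_{i\le j}e^{jl_i}\Big)
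$$

are smooth, convex and Lipschitz. They are at most $\psi$ and converge to it pointwise. By Fatou's lemma, for large $j$ the function $F=\frac12|x|^2-\psi_j\ge U$ has $N_{\beta_*}(F)\ge\Phi/4$.

Apply Proposition 3 to $F$, and write $\Lambda(\beta)=\xi(\beta\rho^2)-\beta e_0$. Then

$$
N_\beta(W)\le e^{\Lambda(\beta)}\le\Phi_\beta(V)\quad(0<\beta\le1),\qquad e^{\Lambda(\beta_*)}\ge\Phi/4. \tag{22}
$$

Since $\xi\ge0$ and $\Phi_1(V)=1$, we have $e_0\ge0$. Put

$$
r_0^2=2(e_0+\log2),\qquad r_1^2=\rho^2+r_0^2 .
$$

Taking $m=r_0^2/r_1^2$ in the definition of $\xi$ gives $e^{\Lambda(\beta_*)}\le2(r_1/r_0)^d$. This bound is immediate if $\rho=0$. Therefore

$$
(r_0/r_1)^d\le8/\Phi. \tag{23}
$$

*The hidden mode.* Let $y$ be uniform in the centered ball of radius $r_1$. Define

$$
U_y(x)=\min\Big\{U(x),\ W(x),\ \tfrac12|x-y|^2-\log2\Big\},\qquad V_y=U_y+(V-U).
$$

We have $W(x)=e_0+\min_{|z|\le\rho}\frac12|x-z|^2$, so $V_y$ satisfies Assumption 1. By (22) and (5),

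$$
\Phi_\beta(V)\le N_\beta(U_y)\le2\Phi_\beta(V)+2^\beta\le4\Phi_\beta(V).
$$

This is the required comparison of partition functions.

The function $U_y$ equals $\min\{U,W\}$ outside the closed set

$$
A_y=\{x:|x-y|^2\le r_0^2+(|x|-\rho)_+^2\}.
$$

Measure mass by $(2\pi)^{-d/2}dx$. The function $2e^{-|x-y|^2/2}$ has mass $2$. Outside $A_y$ it is at most $e^{-W}$, which has mass at most $1$. Thus $e^{-U_y}$ has mass at least $1$ in $A_y$. Its mass outside $A_y$ is at most $N_1(U)+N_1(W)\le2$. The target of $V_y$ therefore gives $A_y$ probability at least $1/3$.

*Probability of detection.* Fix $x$, and suppose that $x\in A_y$ and $|y|\le r_1$. If $|x|\le\rho$, then $|y-x|\le r_0$. Otherwise put $w=\rho/|x|$. Then $|y-x|^2\le r_0^2+(1-w)^2|x|^2$ and $|y|^2\le r_0^2+w^2|x|^2$. The identity

$$
|y-wx|^2=w|y-x|^2+(1-w)|y|^2-w(1-w)|x|^2 \tag{24}
$$

gives $|y-wx|\le r_0$. In both cases, $y$ lies in a ball of radius $r_0$ determined by $x$. By (23), $\mathbb P(x\in A_y)\le8/\Phi$. Lemma 3 now gives $Q+1\ge\Phi/48$ for any algorithm that is accurate on all the $V_y$.

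*Second moments.* It remains to check the moment condition in $\mathcal C(V)$. Replacing $m$ by $m/2$ shows that $\xi(s)\le\xi(s/2)+\frac d2\log2$. By (22), $\Lambda(\beta_*/2)-\Lambda(\beta_*)\le\log4$. Together these give

$$
\beta_*e_0\le d\log2+2\log4\le4d .
$$

Also $\xi(s)\ge\inf_{m>0}\{-\frac d2\log m+\frac{ms}2\}=\frac d2\log(es/d)$. Since $\xi(\beta_*\rho^2)\le\log\Phi+4d$, we obtain $r_1^2\le Cd\,\Phi^{2/d}/\beta_*$.

Under the density proportional to $e^{-W}$, integration by parts gives $\mathbb E[|x|(|x|-\rho)_+]=d$. Hence $\mathbb E|x|^2\le d+\rho\,\mathbb E|x|$, and so $\mathbb E|x|^2\le2d+\rho^2$.

Finally, bound $e^{-U_y}$ by the sum of the three exponentials, and use $N_1(U_y)\ge1$. The second moment of the target is at most

$$
m_2^2+(2d+\rho^2)+2(d+r_1^2)\le m_*^2 .
$$

Thus $V_y\in\mathcal C(V)$. ∎

### C.6 Proofs of Section 4

**Proof of Corollaries 1 and 2.** For a mixture, let $z_i$ be the mode of $p_i$. Lemma 1 and strong convexity give $p_i(x)\le(2\pi)^{-d/2}e^{-|x-z_i|^2/(2\kappa)}$. Since $p\le\max_ip_i$,

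$$
U(x)\ge\frac1{2\kappa}\min_i|x-z_i|^2. \tag{25}
$$

In Corollary 2, the hypothesis is invariant under $(V,L)\mapsto(V/T,L/T)$. After rescaling space, (25) follows from $\min U\ge0$.

In both cases,

$$
\Phi_\beta\le\Big(\frac\beta{2\pi}\Big)^{d/2}\sum_i\int e^{-\beta|x-z_i|^2/(2\kappa)}\,dx=J\kappa^{d/2}.
$$

In the original coordinates, (25) bounds the target at temperature $T$ by $\kappa^{d/2}\sum_i\varphi_{\kappa T/L}(\cdot-z_i)$. This gives the uniform moment bound. ∎

**Proof of Proposition 4.** Put

$$
c=\frac{\min\{1,\kappa-1\}}{2d\kappa},\qquad\alpha=\frac1\kappa+c .
$$

Then $\alpha+c\le1$ and $\alpha^{d/2}\le2\kappa^{-d/2}$. Let $g_j=\varphi_{1/\alpha}(\cdot-z_j)/(J-1)$ for $1\le j<J$. The centers $z_j$ and a radius $\varrho\ge2$ are chosen below.

Draw $i$ uniformly from $\{1,\dots,J-1\}$, and independently draw $y$ uniformly from the centered ball of radius $\varrho$. Let $g=\varphi_1(\cdot-z_i-y)$. With $x'=x-z_i$ and $b_0=\log((J-1)\alpha^{-d/2})$, the log ratio is

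$$
s(x)=\log\frac{g(x)}{g_i(x)}=b_0+\frac\alpha2|x'|^2-\frac12|x'-y|^2 .
$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $s_0=-3\log\varrho$. The unnormalized target is

$$
f=\sum_jg_j+\omega(s-s_0)\,g=\sum_{j\ne i}g_j+g+g_i\,e^{-\vartheta(s)},
\qquad
\vartheta(s)=-\log\big(1-(1-\omega(s-s_0))e^s\big).
$$

*Membership in $\mathcal M(J,\kappa)$.* Only the last component needs checking. The function $\vartheta$ vanishes for $s\ge s_0+1$. Elsewhere $e^s\le e/8$ and $|\vartheta'|+|\vartheta''|\le Ce^s$. In that region,

$$
\|\nabla^2s\|\le1,\qquad|\nabla s|^2=\alpha|y|^2+2(1-\alpha)(b_0-s)\le\varrho^2+2(b_0-s).
$$

Hence $\|\nabla^2(\vartheta\circ s)\|\le C\varrho^{-3}(\varrho^2+b_0)$. Choose $\varrho$ so that this is at most $c$. The potential of the last component then has Hessian between $I/\kappa$ and $I$.

*Hiding.* Put $b=2(b_0-s_0)$. The function $f$ equals $\sum_jg_j$ outside

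$$
A_{i,y}=\{s\ge s_0\}=\{x:|x'-y|^2\le\alpha|x'|^2+b\}.
$$

This set lies within distance $(\varrho+\sqrt b)/(1-\sqrt\alpha)$ of $z_i$. Place the centers on a line starting at the origin, with spacing three times this distance. A fixed $x$ can then belong to $A_{i,y}$ for only one value of $i$.

For that value, (24) applied to $x'$ with $w=1-\alpha$ gives $|y-(1-\alpha)x'|^2\le\alpha\varrho^2+b$. Increase $\varrho$ until $b/\varrho^2\le\alpha/d$. Then

$$
\mathbb P(x\in A_{i,y})\le\frac{(\alpha+b/\varrho^2)^{d/2}}{J-1}\le\frac4{(J-1)\kappa^{d/2}} .
$$

*Mass.* We have $\int(1-\omega(s-s_0))\,g\le e^{s_0+1}\int g_i\le1/2$. Thus $f$ has mass at least $1/2$ in $A_{i,y}$ and at most $1$ outside it. The target gives $A_{i,y}$ probability at least $1/3$, and Lemma 3 gives the stated lower bound.

Both conditions on $\varrho$ are met by a fixed polynomial in $d$, $J$, $\kappa$ and $1/(\kappa-1)$. The spacing of the centers, and hence the second moment, is bounded by such a polynomial as well. ∎
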